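\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fancybox}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Non-convex meshes that trap random subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

By Gordon's theorem, a random subspace of codimension $m$ typically misses a subset $S$ of the unit sphere in $\R^n$ when $\sqrt m$ is well above the Gaussian width $w$ of $S$. Stojnic proved a converse under a strong duality assumption and asked which sets admit one. We replace duality by a topological count. Suppose that $S$ is compact and meets every spherical cap of radius less than $\pi/2$, of any dimension, in at most $b$ connected components. Then for $1\le m\le w^2$ the subspace misses $S$ with probability at most $8w^2b\,e^{-c(w-\sqrt m)^2}$, with $c>0$ absolute. Hence for every set defined by $L\le n$ quadratic inequalities, convex or not, the transition occurs at $\sqrt m=w+O(\sqrt{L\log(en/L)})$. Examples show that this error has the right order when $L\ge8$, $n$ is large and $m/n$ is bounded away from $1$. So Gordon's threshold is exact up to $o(n)$ for all systems of $o(n)$ quadratic inequalities, and it can fail for $\delta n$ of them, for any $\delta>0$. It can also fail for a single cubic inequality.

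\vspace*{0.2in}\noindent{\bf Index Terms: Random subspaces; Gaussian width; quadratic inequalities; connected components}.

\section{Introduction}
\label{sec:intro}

Consider an under-determined linear system with side information,
\begin{equation}
Ax=A\tilde x,\qquad x\in K. \label{eq:system}
\end{equation}
Here $A$ is an $m\times n$ matrix of i.i.d.\ standard normals, $K\subset\R^n$ is known, and $\tilde x\in K$ is to be recovered. A second solution exists exactly when $Y=\ker A$ contains the direction from $\tilde x$ to another point of $K$. One is thus led to ask whether the uniformly random subspace $Y$ meets a given subset $S$ of the unit sphere $S^{n-1}$. The standard parameter is the Gaussian width
\begin{equation*}
w(S)=\E\max_{x\in S}\ip gx,\qquad g\sim\mathcal N(0,I_n).
\end{equation*}
Gordon \cite{Gordon} showed that $Y$ typically escapes $S$ once $\sqrt m$ is well above $w(S)$; see \cite{CRPW} for applications to (\ref{eq:system}). A converse needs a hypothesis. For instance, $\{\pm1/\sqrt n\}^n$ has width $\sqrt{2n/\pi}$, yet a random hyperplane misses it almost surely.

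Two lines of earlier work bear on the converse. The first rests on duality or convexity. Stojnic \cite{Stojnic} proved that $S=\{x\in S^{n-1}:f(x)\le0\}$ traps $Y$ below Gordon's threshold if minimizing $f$ over $Y$ has no Lagrangian duality gap. In \cite[Section 3.4]{Stojnic} he asked for which sets the conclusion holds and how restrictive the assumptions are. He also remarked that his mechanism extends to any number $L$ of inequalities. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} located the transition for all convex cones. Finer results are in \cite{MT,GNP,HanRen,Kabluchko}, and extensions to other objectives and matrices are in \cite{TOH,OT}. The converse statements in these later papers use convexity. Beyond convexity, Vilucchio et al.\ \cite{VDRGK} match Gordon's bound for generalized linear models that satisfy a replicon stability condition.

The second line controls the size of a set by the number of components of its sections. It goes back to Vitushkin (see \cite{YC}) and Warren \cite{Warren}. Modern estimates for tubes and covering numbers of algebraic sets are in \cite{Lotz,BL,ZK}. The hypothesis of Zhang and Kileel \cite{ZK} is the closest to ours. These estimates are organized around the dimension of the set and allow losses exponential in it, so they do not locate Gordon's threshold.

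We show that counting components does locate the threshold. Theorem \ref{thm:main} is a converse to Gordon's inequality for arbitrary compact sets, in which non-convexity enters only through such a count. Informally, its main consequence is the following.

\begin{center}
\shadowbox{\parbox{0.88\textwidth}{If $S\subset S^{n-1}$ is defined by $L\le n$ quadratic inequalities, then trapping turns into escape at
$$\sqrt m=w(S)+O\Big(\sqrt{L\log(en/L)}\Big).$$}}
\end{center}

\noindent The coefficients are arbitrary, and $Y$ meets $S$ itself, not just a neighborhood of it. To our knowledge, the location $m=w(S)^2+o(n)$ was not previously known for general systems even of a bounded number of quadratic inequalities. We also show that neither the order of the error nor the degree can be improved.

Section \ref{sec:key} recalls the results we use or compare with. Section \ref{sec:main} proves the trapping theorems. Section \ref{sec:disc} returns to (\ref{eq:system}) and constructs the extremal examples, and Section \ref{sec:conc} concludes.

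\section{Key theorems}
\label{sec:key}

Throughout, $S\subset S^{n-1}$ is nonempty and compact, and $|\cdot|$ is the Euclidean norm. The vectors $g,a_1,a_2,\dots$ are independent and standard normal in $\R^n$. The matrix $A_j$ has rows $a_1,\dots,a_j$, and $Y_j=\ker A_j$, with $Y_0=\R^n$.

\begin{theorem}(\cite{Gordon} Escape through a mesh)
\label{thm:gordon}
If $u=\sqrt m-\frac1{4\sqrt m}-w(S)>0$, then
$$\Prb(S\cap Y_m\ne\emptyset)\le3.5\,e^{-u^2/18}.$$
\end{theorem}

The converse in \cite{Stojnic} concerns $S=\{x\in S^{n-1}:f(x)\le0\}$ with $m$ proportional to $n$. It gives $\Prb(S\cap Y_m\neq\emptyset)\to1$ when $w(S)\ge(1+\epsilon_1)\sqrt m+\epsilon_2\sqrt n$. Besides a concentration property, it assumes that
\begin{equation}
\min_{|x|=1}\max_\nu\big(f(x)+\ip\nu{A_mx}\big)\quad\text{and}\quad\max_\nu\min_{|x|=1}\big(f(x)+\ip\nu{A_mx}\big) \label{eq:duality}
\end{equation}
have the same sign. For homogeneous $f$ the sphere may be replaced by the ball, which covers convex cones. For an even $f$, such as an indefinite quadratic form, the second quantity in (\ref{eq:duality}) equals $\min f$ whatever $A_m$ is. When $\min f<0$, the assumption then already asserts that $Y_m$ meets $S$.

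Our proofs use the following three results. We write $\kappa_j$ for the volume of the unit ball of $\R^j$, and $B$ for the unit ball of $\R^n$.

\begin{theorem}(Steiner's formula in Tsirelson's form \cite{Tsirelson})
\label{thm:steiner}
For a convex body $K\subset\R^n$ and $r>0$,
$$\mathrm{vol}(K+rB)=\sum_{k=0}^n\kappa_{n-k}r^{n-k}V_k(K),\qquad V_0(K)=1,\qquad V_k(K)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\,\mathrm{vol}_k(A_kK).$$
\end{theorem}

\begin{theorem}(Nelson's hypercontractivity; see \cite[Theorem 1]{CDP})
\label{thm:hyper}
Let $g,g'$ be jointly Gaussian standard normal vectors with cross-covariance $\rho I_n$. For every Borel set $H$,
$$\Prb(g\in H,\ g'\in H)\le\Prb(g\in H)^{2/(1+|\rho|)}.$$
\end{theorem}

\begin{theorem}(Basu and Kettner \cite{BK}, improving Barvinok \cite{Barvinok})
\label{thm:bk}
If $2\le s\le k/2$, a subset of $\R^k$ defined by $s$ non-strict polynomial inequalities of degree at most two has at most $(C_0k/s)^s$ connected components. The constant $C_0$ is absolute.
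\end{theorem}

\section{Revisiting the Trapped in a mesh theorem}
\label{sec:main}

Let $\beta(X)\in\{0,1,\dots,\infty\}$ be the number of connected components of a compact set $X$. It is a Borel function on the space of compact sets, which makes the integrands below measurable. The quantity that replaces (\ref{eq:duality}) is
\begin{equation}
b(S)=\sup_{E,v,t}\ \beta\big(S\cap E\cap\{x:\ip vx\ge t\}\big), \label{eq:b}
\end{equation}
where $E$ ranges over linear subspaces, $v\in\R^n$ and $t>0$. We call the sets in (\ref{eq:b}) the \emph{cap sections} of $S$. If $S$ is the intersection of the sphere with a closed convex cone, then $b(S)=1$.

The proof has three parts. We first bound component counts in balls by component counts in affine subspaces. We then derive a recursion which shows that $Y_j$ meets $S$ with probability roughly $1/b(S)$ or more, for some $j$ near $w(S)^2$. Finally we raise this probability to almost one by lowering $j$. The recursion (Lemmas \ref{lem:gauss} and \ref{lem:moment}) is the central step. Lemmas \ref{lem:steiner} and \ref{lem:boost} are auxiliary; we prove them in full but claim no priority for them.

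\subsection{Deterministic view}

For an arbitrary compact $K\subset\R^n$, put $V_0(K)=\beta(K)$ and
\begin{equation}
V_k(K)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\int_{\R^k}\beta\big(K\cap\{A_kx=y\}\big)\,dy,\qquad1\le k\le n. \label{eq:Vk}
\end{equation}
These are Vitushkin's variations \cite{YC}, normalized to agree with Theorem \ref{thm:steiner} on convex bodies. The next lemma is proved by slicing, in the tradition of \cite{Warren,YC}. We need its constants to be exact.

\begin{lemma}
\label{lem:steiner}
For compact $K\subset\R^n$ and $r>0$,
$$\int_{\R^n}\beta\big(K\cap(y+rB)\big)\,dy\le\sum_{k=0}^n\kappa_{n-k}r^{n-k}V_k(K).$$
\end{lemma}

\begin{proof}
The number $\beta(X)$ is the dimension of the space of locally constant functions on $X$. Two such functions on compact sets $X,X'$ glue if they agree on $X\cap X'$. This gives the Mayer--Vietoris inequality
\begin{equation}
\beta(X)+\beta(X')\le\beta(X\cup X')+\beta(X\cap X'). \label{eq:mv}
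\end{equation}
Equality holds if $X$, $X'$ and $X\cup X'$ are convex.

For a linear subspace $E$ and a compact convex set $Z$, let
$$J(E,Z)=\int_{E^\perp}\beta\big(K\cap(y+E+Z)\big)\,dy,$$
with $J(\R^n,Z)=\beta(K)$. We claim that, with the convention $0\cdot\infty=0$,
\begin{equation}
J(E,Z+[0,v])\le J(E,Z)+|P_{E^\perp}v|\,J(E+\R v,Z). \label{eq:segment}
\end{equation}
We may assume $0\ne v\in E^\perp$. Fix $y$ and set $X_i=K\cap(y+E+Z+[i,i+1]v)$ for $i\in\mathbb Z$. Only finitely many $X_i$ are nonempty. Since $E+Z$ is convex,
$$X_i\cap\bigcup_{l<i}X_l=K\cap(y+iv+E+Z).$$
Repeated use of (\ref{eq:mv}) therefore gives
$$\sum_i\beta(X_i)\le\sum_i\beta\big(K\cap(y+iv+E+Z)\big)+\beta\big(K\cap(y+E+\R v+Z)\big).$$
Integrating over $y\in(E+\R v)^\perp+[0,1)v$ proves (\ref{eq:segment}).

By induction, every translate $Z$ of $\sum_{i\le N}[0,v_i]$ satisfies
\begin{equation}
J(\{0\},Z)\le\sum_I\mathrm{vol}(v_I)\,J(\mathrm{span}\,v_I,\{0\}). \label{eq:zono}
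\end{equation}
The sum is over linearly independent subfamilies $v_I$, and $\mathrm{vol}(v_I)$ is the volume of the parallelepiped they span. For convex $K$ every step is an equality.

Now let $u_1,u_2,\dots$ be i.i.d.\ uniform on $S^{n-1}$. By the law of large numbers for support functions, a fixed multiple of $N^{-1}\sum_{i\le N}[-u_i,u_i]$ converges almost surely to $rB$. Multiply it by a deterministic factor that decreases to $1$ slowly enough, and pass to a subsequence. We obtain random zonotopes $Z_N$ which almost surely converge to $rB$ and eventually contain it.

Suppose $K\cap(y+rB)$ splits into $p$ disjoint nonempty compact sets. For large $N$ the larger set $K\cap(y+Z_N)$ lies in a union of disjoint neighborhoods of these sets, so it has at least $p$ components. Hence $J(\{0\},rB)\le\liminf\E J(\{0\},Z_N)$ by Fatou's lemma.

The span of $u_1,\dots,u_j$ is a uniformly random $j$-dimensional subspace $E_j$, independent of $\mathrm{vol}(u_1,\dots,u_j)$. Likewise $\ker A_k$ is independent of $\det(A_kA_k^T)$, so $V_k(K)$ is a constant multiple of $\E J(E_{n-k},\{0\})$. Taking expectations in (\ref{eq:zono}) and letting $N\to\infty$, we get
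$$J(\{0\},rB)\le\sum_kc_{n,k}\,r^{n-k}V_k(K)$$
with constants independent of $K$ and $r$. For convex bodies this is an equality, since then $J(\{0\},Z_N)=\mathrm{vol}(K+Z_N)$ converges boundedly. Theorem \ref{thm:steiner} now gives $c_{n,k}=\kappa_{n-k}$.
\end{proof}

\subsection{Probabilistic view}

For $j\ge0$ and $t>0$ define
$$N_j(t)=\E\,\beta\big(S\cap Y_j\cap\{x:\ip gx\ge t\}\big).$$
Note that $N_j=0$ for $j\ge n$. We apply Lemma \ref{lem:steiner} to a truncated cone over $S$, because both of its sides can then be compared with the functions $N_j$. The integration over $r$ below is the one used in the Gaussian representation of the Wills functional \cite{Vitale}.

\begin{lemma}
\label{lem:gauss}
For all $j\ge0$ and $\lambda>0$,
\begin{equation}
e^{-\lambda^2/2}\int_\lambda^\infty e^{\lambda t}N_j(t)\,dt\le\sum_{k\ge0}\int_0^\infty\frac{(\lambda t)^k}{k!}N_{j+k}(t)\,dt. \label{eq:gauss}
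\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $j=0$, since that case can be applied to $S\cap Y_j$ and averaged. Let $K=\{sx:x\in S,\ 0\le s\le\lambda\}$, so $V_0(K)=1$. For $t>0$, the map $x\mapsto x/|x|$ is a homeomorphism from $K\cap Y_{k-1}\cap\{\ip gx=\lambda t\}$ onto $S\cap Y_{k-1}\cap\{\ip gx\ge t\}$. Polar coordinates and rotation invariance in (\ref{eq:Vk}) give
$$V_k(K)=\frac{(2\pi)^{k/2}\lambda^k}{(k-1)!}\int_0^\infty t^{k-1}N_{k-1}(t)\,dt.$$
Integrate Lemma \ref{lem:steiner} against $(2\pi)^{-n/2}re^{-r^2/2}\,dr$. Since $\int_0^\infty\kappa_ir^{i+1}e^{-r^2/2}dr=(2\pi)^{i/2}$, the right side becomes
\begin{equation}
1+\lambda\sum_{k\ge0}\int_0^\infty\frac{(\lambda t)^k}{k!}N_k(t)\,dt. \label{eq:rhs}
\end{equation}
On the left, substitute $u=(|y|^2-r^2)/2$ for $r$. The left side becomes
\begin{equation}
\int_{-\infty}^\infty e^u\,\E\,\beta\big(K\cap\{x:\ip gx-|x|^2/2\ge u\}\big)\,du. \label{eq:lhs}
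\end{equation}
For $u\le0$ the set in (\ref{eq:lhs}) contains the origin, so this range contributes at least $1$.

For $u\ge\lambda^2/2$ write $u=\lambda t-\lambda^2/2$ with $t\ge\lambda$. If $x\in S$, then $\max_{0\le s\le\lambda}(s\ip gx-s^2/2)\ge u$ exactly when $\ip gx\ge t$. So radial projection maps the set in (\ref{eq:lhs}) continuously onto $S\cap\{\ip gx\ge t\}$, and this cannot increase the number of components. This range therefore contributes at least $\lambda\int_\lambda^\infty e^{\lambda t-\lambda^2/2}N_0(t)\,dt$. Comparison with (\ref{eq:rhs}) finishes the proof.
\end{proof}

For a compact $T\subset S^{n-1}$ let
$$D(T)=\min\{j\ge0:T\cap Y_j=\emptyset\}$$
be the number of equations needed to escape $T$. Almost surely $D(T)\le n$. When the inequalities (\ref{eq:gauss}) are summed with geometric weights, they close into a recursion for a single function. The outcome is a one-sided, non-convex counterpart of the moment identity of McCoy and Tropp \cite{MT} for convex cones.

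\begin{lemma}
\label{lem:moment}
Let $w=w(S)\ge1$ and $b=b(S)<\infty$. For $0<\theta\le1/3$,
$$\E e^{\theta D(S)}\ge\frac{e^{(\theta-\theta^2)w^2}}{8w^2b}.$$
\end{lemma}

\begin{proof}
Put $z=e^\theta$, $W=\max_{x\in S}\ip gx$, and
$$N(t)=\sum_jz^jN_j(t),\qquad F(\lambda)=\int_0^\infty e^{\lambda t}N(t)\,dt,\qquad R=b\sum_jz^j\,\Prb(D(S)>j).$$
Thus $(z-1)R=b(\E z^{D(S)}-1)$. The section counted by $N_j(t)$ is empty unless $D(S)>j$ and $W\ge t$, and these two events are independent. Hence $N(t)\le R\,\Prb(W\ge t)$. In particular $F$ is finite and continuous, and $F(0)\le R\,\E W_+\le R(w+1)$.

Multiply (\ref{eq:gauss}) by $z^j$ and sum over $j$. Since $\sum_jz^jN_{j+k}\le z^{-k}N$, the right side is at most $F(\lambda/z)$. Also $\int_0^\lambda e^{\lambda t}N(t)\,dt\le R\lambda e^{\lambda^2}$. Therefore
\begin{equation}
F(\lambda)\le e^{\lambda^2/2}F(\lambda/z)+R\lambda e^{\lambda^2}. \label{eq:rec}
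\end{equation}
Let $\gamma=1/(2(1-z^{-2}))$. Then $\gamma=\frac12+\gamma/z^2$, and $\gamma\ge1$ because $z^2\le2$. So (\ref{eq:rec}) implies
$$e^{-\gamma\lambda^2}F(\lambda)\le e^{-\gamma(\lambda/z)^2}F(\lambda/z)+R\lambda.$$
Iterating gives
$$e^{-\gamma\lambda^2}F(\lambda)\le F(0)+\frac{R\lambda z}{z-1}.$$

Choose $\lambda=w(1-z^{-2})$. Then $\lambda z/(z-1)\le2w$, so the right side is at most $4wR$. On the other hand $N(t)\ge N_0(t)\ge\Prb(W\ge t)$, and Jensen's inequality gives $F(\lambda)\ge(e^{\lambda w}-1)/\lambda$. Using $\lambda\le2w(z-1)$, we find
$$e^{\lambda w-\gamma\lambda^2}\le1+4w\lambda R\le1+8w^2b\big(\E z^{D(S)}-1\big)\le8w^2b\,\E z^{D(S)}.$$
Finally, $\lambda w-\gamma\lambda^2=w^2(1-e^{-2\theta})/2\ge(\theta-\theta^2)w^2$.
\end{proof}

A large exponential moment could be caused by a rare event. The next lemma shows that for small $\theta$ this does not happen to $D(S)$. Its use of hypercontractivity to sample a set by a random subspace follows an idea of Klartag and Regev \cite{KR}.

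\begin{lemma}
\label{lem:boost}
There are absolute constants $\theta_0\in(0,1/3]$ and $C_1$ such that, for $0<\theta\le\theta_0$ and all $m\ge1$,
$$\Prb(S\cap Y_m=\emptyset)\cdot\E e^{\theta D(S)}\le e^{(\theta+C_1\theta^2)m}.$$
\end{lemma}

\begin{proof}
Take $\theta_0=10^{-12}$ and fix $\theta\le\theta_0$. For compact, possibly empty, $T\subset S^{n-1}$ define
$$\phi(T)=\frac1\theta\log\E e^{\theta D(T)},\qquad\Delta_T(a)=\phi(T)-\phi(T\cap a^\perp).$$
The function $\phi$ is monotone under inclusion, $\phi(\emptyset)=0$, and $0\le\Delta_T\le n$. Write $\Delta_T$ for $\Delta_T(a_1)$. We have $D(T)\le1+D(T\cap a_1^\perp)$, where the last term is computed from $a_2,a_3,\dots$. Hence
\begin{equation}
\E e^{-\theta\Delta_T}\ge e^{-\theta}. \label{eq:mean}
\end{equation}
Markov's inequality applied to $1-e^{-\theta\Delta_T}$ gives
\begin{equation}
\Prb(\Delta_T\ge u)\le\frac\theta{1-e^{-\theta u}}\le\theta+\frac1u,\qquad u>0. \label{eq:markov}
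\end{equation}
Let $M(\mu)=\sup_T\E e^{\mu\Delta_T}$ for $\mu\ge0$. This function is continuous because $\Delta_T\le n$, and $M(0)=1$. Conditioning on one row at a time shows that
\begin{equation}
\E\exp\big(\mu(\phi(T)-\phi(T\cap Y_k))\big)\le M(\mu)^k. \label{eq:rows}
\end{equation}

We claim that $\log M(\theta_0)<1/100$. Suppose that $0<\mu\le\theta_0$ and $\log M(\mu)\le1/100$. Fix $T$ and $v>0$, and suppose $H=\{a:\mu\Delta_T(a)\ge v\}$ has Gaussian measure $e^{-s}>0$. Let $X$ be the normalized surface measure of $\{\xi\in S^{k-1}:A_k^T\xi\in H\}$, so that $\E X=e^{-s}$. The inner product $\rho$ of two independent uniform points of $S^{k-1}$ satisfies $\E e^{y\rho}\le e^{y^2/(2k)}$ for all real $y$. By Theorem \ref{thm:hyper},
$$\E X^2\le\E e^{-2s/(1+|\rho|)}\le e^{-2s}\,\E e^{2s|\rho|}\le2e^{-2s+2s^2/k}.$$
Thus $\Prb(X>0)\ge\frac12e^{-2s^2/k}$.

If $X>0$, then $Y_k\subset a^\perp$ for some $a\in H$, and monotonicity gives $\mu(\phi(T)-\phi(T\cap Y_k))\ge v$. With $k=\lfloor15s\rfloor+1$, inequality (\ref{eq:rows}) yields
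$$v\le\frac k{100}+\frac{2s^2}k+\log2\le\frac s3+1.$$
In other words $\Prb(\mu\Delta_T\ge v)\le e^{-3(v-1)}$, so $\E e^{2\mu\Delta_T}\le3e^2<25$. Split according to whether $\Delta_T\ge\mu^{-1/2}$, and use (\ref{eq:markov}) and the Cauchy--Schwarz inequality. This gives
$$M(\mu)\le e^{\sqrt\mu}+5(\theta+\sqrt\mu)^{1/2}<e^{1/100}.$$
So $\log M$ never equals $1/100$ on $[0,\theta_0]$, and the claim follows by continuity.

For $x\ge0$, comparison of power series gives $e^{\theta x}+e^{-\theta x}-2\le(\theta/\theta_0)^2e^{\theta_0x}$. Together with (\ref{eq:mean}) and the claim, this shows that
$$M(\theta)\le2-e^{-\theta}+2(\theta/\theta_0)^2\le e^{\theta+C_1\theta^2},\qquad C_1=2\theta_0^{-2}.$$
Now use (\ref{eq:rows}) with $T=S$, $\mu=\theta$ and $k=m$. On the event $S\cap Y_m=\emptyset$ the integrand equals $e^{\theta\phi(S)}=\E e^{\theta D(S)}$.
\end{proof}

Lemmas \ref{lem:moment} and \ref{lem:boost} combine into the following counterpart of Theorem \ref{thm:gordon}.

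\begin{theorem}(Trapped in a mesh -- topological form)
\label{thm:main}
There is an absolute constant $c>0$ such that, for every nonempty compact $S\subset S^{n-1}$ and every integer $1\le m\le w(S)^2$,
\begin{equation}
\Prb(S\cap Y_m=\emptyset)\le8\,w(S)^2\,b(S)\,e^{-c(w(S)-\sqrt m)^2}. \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Write $w=w(S)$, and assume $b=b(S)<\infty$. For $0<\theta\le\theta_0$ the two lemmas bound the probability by
$$8w^2b\,\exp\big(-\theta(w^2-m)+(C_1+1)\theta^2w^2\big).$$
The case $m=w^2$ of (\ref{eq:main}) is trivial. Otherwise take $\theta=c_1(w^2-m)/w^2$, where $c_1=\min\{\theta_0,1/(2C_1+2)\}$. The exponent is then at most $-c_1(w^2-m)^2/(2w^2)\le-c_1(w-\sqrt m)^2/2$.
\end{proof}

\subsection{A formulation through inequalities}

As in \cite{Stojnic}, let the mesh now be given by $L$ inequalities:
\begin{equation}
S=\{x\in S^{n-1}:f_1(x)\le0,\dots,f_L(x)\le0\}. \label{eq:S}
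\end{equation}
For $1\le L\le n$ put $\Lambda=L\log(en/L)$. This is increasing in $L$, so $\Lambda\ge\log(en)$.

\begin{theorem}(Trapped in a mesh -- quadratic form)
\label{thm:quad}
There are absolute constants $c,C>0$ with the following property. Let $1\le L\le n$, and let $S\ne\emptyset$ be given by (\ref{eq:S}) with arbitrary polynomials $f_l$ of degree at most two. If $m\ge1$, $u\ge0$ and
$$\sqrt m\le w(S)-C\sqrt\Lambda-u,$$
then $\Prb(S\cap Y_m\ne\emptyset)\ge1-e^{-cu^2}$.
\end{theorem}

\begin{proof}
Inside the subspace $E$, a cap section is defined by $s=L+3$ inequalities of degree at most two. These are the $L$ given ones, two for the sphere, and one for the cap. Adding free variables does not change the number of components, so Theorem \ref{thm:bk} applies with $k=2n+6$. Since $w(S)^2\le n$, we get $8w(S)^2b(S)\le e^{C_2\Lambda}$ with $C_2$ absolute. Apply Theorem \ref{thm:main} and take $C=\sqrt{C_2/c}$.
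\end{proof}

If $L=o(n)$, then $\Lambda=o(n)$. For each fixed $\epsilon>0$, Theorems \ref{thm:gordon} and \ref{thm:quad} then give the following.
\begin{enumerate}
\item If $m\le w(S)^2-\epsilon n$, then $Y_m$ meets $S$ with probability $1-e^{-\Omega(n)}$.
\item If $m\ge w(S)^2+\epsilon n$, then $Y_m$ misses $S$ with probability $1-e^{-\Omega(n)}$.
\end{enumerate}

\subsection{Comments}

\begin{enumerate}
\item Theorem \ref{thm:main} shows that any linear-order failure of Gordon's threshold is visible in the topology. Suppose $Y_m$ misses $S$ with probability at least $1/2$ for some $1\le m\le w(S)^2-\epsilon n$. Then some cap section of $S$ has at least $e^{c\epsilon^2n/4}/(16n)$ components.
\item We have $b(S\cup S')\le b(S)+b(S')$. Any combination of $L$ non-strict quadratic inequalities by ``and'' and ``or'' is a union of at most $2^L$ sets of the form (\ref{eq:S}). So Theorem \ref{thm:quad} holds for these combinations too, with a larger $C$.
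\item For sufficiently regular sets, the Gaussian kinematic formula \cite{AT} gives exact identities for Euler characteristics. But a nonempty section may have Euler characteristic zero. Counting components loses the identity and gains the bound $N_0(t)\ge\Prb(W\ge t)$, which Lemma \ref{lem:moment} needs.
\item The constant $c$ given by our proof is very small. For convex cones, \cite{ALMT,MT} give much better constants and no factor $w(S)^2$. The gain here is in the class of sets.
\end{enumerate}

\section{Discussion -- where trapping works and where it stops}
\label{sec:disc}

\subsection{Linear systems with quadratic side information}

In (\ref{eq:system}), let $K$ be compact and defined by $L\le n$ non-strict inequalities of degree at most two. Fix an accuracy $r>0$ and suppose that
$$S_r=\{y/|y|:\ \tilde x+y\in K,\ |y|\ge r\}$$
is nonempty. The system has a solution at distance at least $r$ from $\tilde x$ exactly when $\ker A$ meets $S_r$. A cap section of $S_r$ is a continuous image of
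$$\{y\in E:\ \tilde x+y\in K,\ |y|^2\ge r^2,\ \ip vy\ge0,\ \ip vy^2\ge t^2|y|^2\}.$$
This set is again defined by $L+3$ quadratic inequalities, so the proof of Theorem \ref{thm:quad} applies to $S_r$. The number of equations needed to determine $\tilde x$ to accuracy $r$ is therefore $w(S_r)^2+O(\sqrt{n\Lambda})$. The implied constant does not depend on $K$, $\tilde x$ or $r$.

\subsection{Quadratic meshes that attain the error term}

We first build a finite set of large width from few quadrics. Let $k,p\ge1$ and $\rho=0.9/k$. Let $Q$ be a $p\times p$ diagonal matrix with distinct diagonal entries, each of square at most $0.1/k$. Let $T$ be the set of unit vectors $(x^{(1)},\dots,x^{(k)},s_1,\dots,s_k,x_0)\in\R^{k(p+1)+1}$ such that $x_0\ge0$ and
\begin{equation}
|x^{(i)}|^2=\rho,\qquad\ip{Qx^{(i)}}{x^{(i)}}=\rho s_i,\qquad|Qx^{(i)}|^2\le\rho s_i^2\qquad(1\le i\le k). \label{eq:T}
\end{equation}
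These conditions amount to $5k+1$ inequalities. They imply
$$|Qx^{(i)}-s_ix^{(i)}|^2=|Qx^{(i)}|^2-\rho s_i^2\le0.$$
So each $x^{(i)}$ is $\pm\sqrt\rho$ times a coordinate vector, and each such choice determines exactly one point of $T$. Thus $T$ has $e^{\ell^2}$ points, where $\ell=\sqrt{k\log(2p)}$.

Maximizing separately in each block $x^{(i)}$ gives $w(T)\ge\sqrt{0.9k}\;\E\max_{j\le p}|g_j|$. The last expectation is asymptotic to $\sqrt{2\log(2p)}$, and $\sqrt{1.8}>1.2$. Hence there is an absolute $p_0\ge2$ with
\begin{equation}
w(T)\ge1.2\,\ell\qquad\text{for }p\ge p_0. \label{eq:wT}
\end{equation}
Taking a product with a sphere lets us place the transition near any prescribed codimension.

\begin{theorem}(The error term is optimal)
\label{thm:lower}
For each $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ with the following property. If $n\ge n_\eta$, $8\le L\le n$ and $1\le m\le(1-\eta)n$, then some $S\subset S^{n-1}$ defined by at most $L$ inequalities of degree at most two satisfies
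$$w(S)\ge\sqrt m+c_\eta\sqrt\Lambda\qquad\text{and}\qquad\Prb(S\cap Y_m\ne\emptyset)\le e^{-c_\eta\Lambda}.$$
\end{theorem}

\begin{proof}
Choose
$$k=\min\left\{\Big\lfloor\frac{L-3}5\Big\rfloor,\Big\lfloor\frac{\eta n}{2(p_0+1)}\Big\rfloor\right\},\qquad p=\Big\lfloor\frac{\eta n}{2k}\Big\rfloor-1,\qquad d=n-k(p+1).$$
For large $n$ we have $k\ge1$, $p\ge p_0$ and $d-m\ge\eta n/2$. Moreover $k/L$ is bounded below in terms of $\eta$, and $2p\ge\max\{4,\eta n/(2L)\}$. So $\ell^2\ge c'_\eta\Lambda$ for some $c'_\eta>0$.

For $\tau\in[0,\pi/2)$ let
$$S=\{(x\cos\tau,\ u\sin\tau):x\in T,\ u\in S^{d-2}\}\subset S^{n-1}.$$
This set is defined by the rescaled conditions for $T$ and one equation for the norm of the last $d-1$ coordinates. That makes $5k+3\le L$ inequalities. By (\ref{eq:wT}),
\begin{equation}
w(S)\ge1.2\,\ell\cos\tau+\sqrt d\,\sin\tau-1. \label{eq:wS}
\end{equation}

If $\sqrt m\le1.1\,\ell$, take $\tau=0$. Then $S$ is finite, and $Y_m$ misses it almost surely. Otherwise, by continuity, choose $0<\tau<\arcsin\sqrt{m/d}$ with
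\begin{equation}
1.1\,\ell\cos\tau+\sqrt d\,\sin\tau=\sqrt m. \label{eq:tau}
\end{equation}
In both cases $\cos^2\tau\ge\eta/2$, and (\ref{eq:wS}) gives $w(S)\ge\sqrt m+0.1\,\ell\sqrt{\eta/2}-1$. As $\Lambda\ge\log n$, this is the required width bound for large $n$.

It remains to bound the probability in the second case. Fix $x\in T$. The points of $S$ built from $x$ lie in the $d$-dimensional space $\R x\oplus\R^{d-1}$, at angle $\tau$ from $(x,0)$. The intersection of $Y_m$ with this space is a uniformly random subspace of codimension $m$ in it. Its squared distance from $(x,0)$ has the law of $U/(U+V)$, where $U\sim\chi^2_m$ and $V\sim\chi^2_{d-m}$ are independent. If $Y_m$ contains one of those points, this squared distance is at most $q=\sin^2\tau$.

Put $\alpha=m/d>q$ and $\sigma=(\alpha-q)/(q(1-q))$. Then
$$\Prb\Big(\frac U{U+V}\le q\Big)\le\E e^{\sigma(qV-(1-q)U)/2}=\Big(\frac q\alpha\Big)^{m/2}\Big(\frac{1-q}{1-\alpha}\Big)^{(d-m)/2}=\exp\Big(-\frac d2\int_q^\alpha\frac{\alpha-y}{y(1-y)}\,dy\Big).$$
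On the interval of integration, $1-y\le1-q$ and $\alpha-y\ge2\sqrt y(\sqrt\alpha-\sqrt y)$. So the integral is at least $2(\sqrt\alpha-\sqrt q)^2/(1-q)$. By (\ref{eq:tau}), the probability is at most $e^{-1.21\ell^2}$. A union bound over $T$ gives $\Prb(S\cap Y_m\ne\emptyset)\le e^{-0.21\ell^2}$.
\end{proof}

In particular, take $L=\lfloor\delta n\rfloor$ and $m=\lfloor\alpha n\rfloor$ with any fixed $\delta,\alpha\in(0,1)$. Then $w(S)^2-m$ is of order $n$, and yet $Y_m$ escapes with probability $1-e^{-\Omega(n)}$. So the condition $L=o(n)$ cannot be relaxed at any ratio $m/n$.

\subsection{A cubic mesh that does not trap}

Let $H(x)=\sum_{i,j,k}G_{ijk}x_ix_jx_k$, with i.i.d.\ standard normal coefficients independent of $g$ and of the $a_i$. We use one result of Auffinger, Ben Arous and \v Cern\'y \cite[Theorem 2.12]{ABC}. In $d$ variables, with probability tending to one, the maximum of such a form on the unit sphere is at most $(E_0+o(1))\sqrt d$. Their constant satisfies $E_0^2/8+I_1(-E_0)=\frac12\log2$ with $I_1\ge0$. Hence $E_0\le2\sqrt{\log2}<1.67$.

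\begin{theorem}(Degree two is optimal)
\label{thm:cubic}
For all large $n$ there is a polynomial $f$ of degree three such that $S=\{x\in S^{n-1}:f(x)\le0\}$ and $m=\lceil0.9896\,n\rceil$ satisfy
$$w(S)^2\ge(0.99-o(1))\,n\qquad\text{and}\qquad\Prb(S\cap Y_m\ne\emptyset)=o(1).$$
\end{theorem}

\begin{proof}
Take $f=0.171\sqrt n-H$. The restriction of $H$ to $Y_m$ is a form of the same kind in $n-m\le0.0104\,n$ variables. Since $1.67\sqrt{0.0104}<0.171$, the subspace misses $S$ with probability $1-o(1)$ over $G$ and $Y_m$.

For the width, condition on $g$ and use an orthonormal basis whose first vector is $u=g/|g|$. In this basis the coefficients of $H$ are still i.i.d.\ standard normal. Let $h\in u^\perp$ have coordinates $G_{11j}+G_{1j1}+G_{j11}$ for $j\ge2$, and let
$$x=\sqrt{0.99}\,u+0.1\,h/|h|\in S^{n-1}.$$
The terms of $H(x)$ with exactly one index different from $1$ add up to $0.099|h|$. The other coefficients are independent of $h$, so given $h$ the remaining terms form a centered normal variable of variance at most $1$. Thus $H(x)/\sqrt n\to0.099\sqrt3>0.171$ in probability. Also $\ip gx=\sqrt{0.99}\,|g|$. So with probability $1-o(1)$ over $G$ and $g$, the set $S$ contains a point with $\ip gx\ge(\sqrt{0.99}-o(1))\sqrt n$.

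By Fubini's theorem we can fix $G$ so that both statements hold with probability $1-o(1)$, over $Y_m$ and over $g$ respectively. The variable $\max_{x\in S}\ip gx$ has variance at most $1$, so the second statement gives the bound on $w(S)$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We studied how far the trapping theorem of \cite{Stojnic} extends when its duality assumption is removed. Gordon's threshold remains exact up to $o(n)$ for all compact meshes whose cap sections have at most $e^{o(n)}$ components. This includes all meshes defined by $o(n)$ quadratic inequalities. For $8\le L\le n$ quadratic inequalities and $m/n$ bounded away from $1$, the worst-case gap between $w(S)$ and $\sqrt m$ at the transition has order $\sqrt{L\log(en/L)}$. One cubic inequality can already produce a gap of order $\sqrt n$.

Two questions about (\ref{eq:main}) are left open. One is whether the factor $w(S)^2$ can be removed. The other is whether it suffices to count components of linear sections in place of cap sections.

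\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor. {\em Random Fields and Geometry}. Springer, 2007.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. {\em Inf. Inference}, 3, 2014.

\bibitem{ABC} A.~Auffinger, G.~Ben Arous, and J.~\v Cern\'y. Random matrices and complexity of spin glasses. {\em Comm. Pure Appl. Math.}, 66, 2013. arXiv:1003.1129.

\bibitem{Barvinok} A.~I. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. {\em Math. Z.}, 225, 1997.

\bibitem{BK} S.~Basu and M.~Kettner. A sharper estimate on the Betti numbers of sets defined by quadratic inequalities. {\em Discrete Comput. Geom.}, 39, 2008. arXiv:math/0610954.

\bibitem{BL} S.~Basu and A.~Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. {\em Math. Ann.}, 387, 2023.

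\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. {\em Found. Comput. Math.}, 12, 2012.

\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\em Adv. Math.}, 280, 2015. arXiv:1306.2410.

\bibitem{GNP} L.~Goldstein, I.~Nourdin, and G.~Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. {\em Ann. Appl. Probab.}, 27, 2017.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{HanRen} Q.~Han and H.~Ren. Gaussian random projections of convex cones: approximate kinematic formulae and applications. arXiv:2212.05545, 2022.

\bibitem{Kabluchko} Z.~Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

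\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In {\em Proc. STOC}, 2011.

\bibitem{Lotz} M.~Lotz. On the volume of tubular neighborhoods of real algebraic varieties. {\em Proc. Amer. Math. Soc.}, 143, 2015.

\bibitem{MT} M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. {\em Discrete Comput. Geom.}, 51, 2014.

\bibitem{OT} S.~Oymak and J.~A. Tropp. Universality laws for randomized dimension reduction, with applications. {\em Inf. Inference}, 7, 2018.

\bibitem{Stojnic} M.~Stojnic. Meshes that trap random subspaces. arXiv:1304.0003, 2013.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. In {\em Proc. COLT}, 2015.

\bibitem{Tsirelson} B.~S. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II. {\em Theory Probab. Appl.}, 30, 1986.

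\bibitem{VDRGK} M.~Vilucchio, Y.~Dandi, M.~Pirio Rossignol, C.~Gerbelot, and F.~Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.

\bibitem{Vitale} R.~A. Vitale. The Wills functional and Gaussian processes. {\em Ann. Probab.}, 24, 1996.

\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{YC} Y.~Yomdin and G.~Comte. {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{ZK} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

\end{thebibliography}

\end{document}
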